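# Online $k$-means on Arbitrary Data Streams: How Many Centers Give Leading Constant One?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means, each point is charged its squared distance to centers that were announced before it arrived. Bhattacharjee, Imola, Moshkovitz and Dasgupta achieve total loss $O(\Lambda+\mathcal L_k)$ on every stream of $n$ points with $k\,\mathrm{poly}(\log n)$ centers. Here $\mathcal L_k$ is the optimal $k$-means cost, and $\Lambda$ is the loss of a learner that keeps every past point as a center.

We determine how small the hidden constant can be. For $k\ge2$, loss $(1+\epsilon)(\Lambda+\mathcal L_k)$ requires $\Omega(\min\{k/\sqrt\epsilon,\ k^{3/4}n^{1/4}\})$ centers. Up to logarithmic factors this many centers suffice, even for loss $\Lambda+(1+\epsilon)\mathcal L_k$. In particular, the constant is exactly one with $\tilde\Theta(k^{3/4}n^{1/4})$ centers and no fewer. Reaching this threshold requires random guesses outside the convex hull of the data: deterministic algorithms, and algorithms that stay inside the hull, need $\Omega(n)$ centers.

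## 1 Introduction

An online clustering algorithm must commit to its centers before it sees the point they will serve. After receiving $X_{t-1}=(x_1,\dots,x_{t-1})$ it announces a set $S_{t-1}$, and when $x_t$ arrives it pays $d(x_t,S_{t-1})^2$. We write
$$\mathrm{Loss}(X_n)=\sum_{t=2}^n d(x_t,S_{t-1})^2 .$$

When the data are arbitrary and unbounded, two quantities limit what can be achieved. One is the optimal $k$-means cost $\mathcal L_k(X_n)$, which reflects the shortage of centers. The other reflects ignorance of the future:
$$\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2 .$$
Bhattacharjee, Imola, Moshkovitz and Dasgupta [BIMD23] introduced $\Lambda$ and showed that loss $\Omega(\Lambda)$ can be forced. They also gave an algorithm that uses $O(k\log^6\frac n\delta)$ centers and has loss $O(\Lambda+\mathcal L_k)$ with probability $1-\delta$. Their proof gives $8\Lambda+268\mathcal L_k$.

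Neither coefficient can be less than one (Section 4), so the best possible form of their theorem would have loss $\Lambda+\mathcal L_k$. We ask how many centers it takes to approach this bound, and how many it takes to reach it. Both answers are given by
$$b^*(k,n,\epsilon)=\min\left\{\frac{k}{\sqrt\epsilon},\ k^{3/4}n^{1/4}\right\},$$
where the first entry is infinite if $\epsilon=0$.

A bound with leading constant one must pay for its own error terms. Our algorithm does so using three ideas.

First, a point may arrive very far from the data. Then even a small gap between the centers and the past points causes a large excess loss. We avoid this with centers that extrapolate from the data in random directions.

Second, extra centers sampled from the data reduce a loss of $y$ by an amount proportional to $y^2$. This second-order saving makes the cost of learning $k$ good centers only polylogarithmic in $n$.

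Third, the remaining overhead is large only if the data contain many well-separated points. To produce those points, the stream must move either quickly, which increases $\Lambda$, or slowly, which creates savings. In both cases the overhead is paid for.

**Theorem 1 (Upper Bound).** *Let $k\ge1$, $0\le\epsilon\le1$ and $0<\delta<1$. On every data sequence in $\mathbb R^d$, Algorithm 1 satisfies the following.*

1. *(Approximation Factor) With probability at least $1-\delta$, for all $n\ge2$,*
$$\mathrm{Loss}(X_n)\le\Lambda(X_n)+(1+\epsilon)\mathcal L_k(X_n).$$
2. *(Center Complexity) For all $n\ge k$, $|S_n|=O\big(b^*(k,n,\epsilon)\log^{10}\frac{2n}\delta\big)$, with an absolute implied constant.*

The next theorem shows that this trade-off is optimal up to the logarithmic factor. It allows the factor $1+\epsilon$ on $\Lambda$ as well, and it places no limit on time or memory.

**Theorem 2 (Lower Bound).** *Let $2\le k\le b$ and $0\le\epsilon\le1$, and suppose $b\le10^{-5}\,b^*(k,n,\epsilon)$. For every randomized algorithm that outputs at most $b$ centers at each of the first $n$ steps, there is a sequence $X$ of at most $n$ points in $\mathbb R^n$ on which*
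$$\mathrm{Loss}(X)>(1+\epsilon)\big(\Lambda(X)+\mathcal L_k(X)\big),$$
*both in expectation and with probability at least $0.9$.*

Thus, for $k\,\mathrm{poly}(\log n)\le b\le10^{-5}k^{3/4}n^{1/4}$, the best leading constant with $b$ centers is $1+\tilde\Theta(k^2/b^2)$. With $k\,\mathrm{poly}(\log n)$ centers it can tend to one, but it cannot equal one.

Call an algorithm *conservative* if each $S_t$ lies in the convex hull of $X_t$. This covers the algorithm of [BIMD23] and every algorithm whose centers are data points or means of data points. Such algorithms cannot match Theorem 1.

**Theorem 3 (Random Guesses Are Necessary).** *For algorithms that are deterministic or conservative, Theorem 2 holds with $\min\{k/\epsilon,\ n\}$ in place of $b^*(k,n,\epsilon)$.*

Our results concern the number of centers. Algorithm 1 stores the whole stream and has a component defined by a minimax argument, so it does not improve the time or memory bounds of [BIMD23]. We have not optimized the logarithmic factors. The lower bounds use high dimension, and the threshold in fixed dimension remains open.

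## 2 Related Work

The closest work is [BIMD23]. We take from it the parameter $\Lambda$, the tree that joins each point to its nearest predecessor, and the idea of tracking the scale of the data with a $k$-center-type quantity. Its lower bound is $\Lambda/24$, whatever the number of centers, and so says nothing about the trade-off studied here.

For bounded data, Cohen-Addad, Guedj, Kanade and Rom [CGKR21] obtain regret $\tilde O(\sqrt n)$ with $k$ centers, hiding factors polynomial in $k$ and $d$. Gogate, Lu, Woodruff and Zhou [GLWZ26] obtain dimension-independent regret $\tilde O(n^{3/4})$ on the unit ball, for fixed $k$. The additive terms in these bounds grow with the radius of the domain and are not controlled by $\Lambda$.

In batch clustering, extra centers give better approximations in polynomial time [MMSW16, HT16]. Our lower bounds are instead information-theoretic. Sampling centers with probability proportional to distance, or squared distance, goes back to Meyerson [M01] and Liberty, Sriharsha and Sviridenko [LSS16]. In those models a point may become a center before it is charged.

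Our base learner uses standard tools: minimax duality and sequential symmetrization [RST15], offset Rademacher complexity and chaining [RS14], and experts specified by lists of corrections [BPS09]. Neu and Zhivotovskiy [NZ20] used a second-order saving, obtained from abstention, to remove the horizon from a regret bound. Our sampled centers play a similar role.

## 3 Preliminaries

**Notation.** For $S\subset\mathbb R^d$, let $d(x,S)$ be the Euclidean distance from $x$ to $S$, with $d(x,\emptyset)=\infty$. Let $\mathcal L_k(X_n)=\min_{|S|\le k}\sum_{t\le n}d(x_t,S)^2$. For $t\ge2$, let $u(t)<t$ index a nearest predecessor of $x_t$, and put $\ell_t=\|x_t-x_{u(t)}\|$. Then $\Lambda(X_n)=\sum_{t=2}^n\ell_t^2$.

A set is *$r$-separated* if its pairwise distances are at least $r$. The standard basis vectors are $e_1,e_2,\dots$. For $f>0$ we define the *softened loss*
$$\psi_f(y)=\frac{fy}{f+y}=y-\frac{y^2}{f+y},$$
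with $\psi_f(\infty)=f$. We also set $\psi_0=0$.

**Setting.** As in [BIMD23], the sequence is fixed before the algorithm draws its random bits, and centers may be placed anywhere in $\mathbb R^d$.

## 4 The Lower Bound Threshold, $b^*$

Our constructions rest on the fact that $b$ centers are of little use against many orthogonal directions.

**Lemma 4.** *If $|S|\le b$, $R>0$ and $I$ is uniform in $\{1,\dots,m\}$, then*
$$\mathbb E\,\big(R^2-d(Re_I,S)^2\big)_+\le R^2b/m .$$

*Proof.* Fix $c\in S$, and let $P$ be the set of $i\le m$ for which $R^2-\|Re_i-c\|^2=2Rc_i-\|c\|^2$ is positive. By Cauchy–Schwarz,
$$\sum_{i\in P}(2Rc_i-\|c\|^2)\le2R\sqrt{|P|}\,\|c\|-|P|\,\|c\|^2\le R^2 .$$
Sum over $c\in S$ and divide by $m$. ∎

The lemma shows why one is the natural target for both coefficients. For $k\ge2$, the sequence $0,e_I$ has $\Lambda=1$ and $\mathcal L_k=0$, and its expected loss is at least $1-b/m$. With independent indices, the sequence $0,e_{I_1},\dots,e_{I_n}$ has $\Lambda\le m$ and $\mathcal L_k\le n$, and its expected loss is at least $n(1-b/m)$. Taking $b\ll m\ll n$ shows that neither coefficient can be a constant below one when $b=o(n)$.

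**Proof idea of Theorem 2.** The stream grows $m$ orthogonal unit rays from the origin. It extends a random ray at each step, and each ray takes about $N$ steps. It then ends with $k-1$ jumps far out along random rays.

For a jump to distance $R$, the learner that remembers everything pays about $(R-1)^2$, while the algorithm pays at least $R^2(1-b/m)$ on average. For $R\approx m/b$ the difference is of order $m/b$. The jumps add nothing to $\mathcal L_k$, since each can have its own center. They therefore create an excess of order $km/b$.

During the growth phase the algorithm builds up three kinds of credit:

- The phase adds about $m/N$ to $\Lambda$.
- The algorithm can save about $bN$ relative to a single center at the origin.
- The allowance $\epsilon\mathcal L_k$ is about $\epsilon mN$.

The excess outweighs all three when $N$ is a large multiple of $b/k$, $m$ is a large multiple of $b^3/k^2$, and $\epsilon$ is a small multiple of $k^2/b^2$. The stream then has length about $mN\approx b^4/k^3$. These conditions give the two entries of $b^*$. Appendix A contains the full proof.

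## 5 Algorithm Description

### 5.1 Motivation: Covering the Past Is Not Enough

Suppose a past point $z$ is served by a center $v$ at distance $r$, and the next point continues a distance $\ell$ beyond $z$ in the same direction. Then $\Lambda$ grows by $\ell^2$, while $v$ pays $\ell^2+2\ell r+r^2$. The cross term is unbounded as $\ell$ grows, however small $r$ is.

A center can remove the cross term without being close to $z$. It only has to be at least as far out in the relevant direction. If $\langle x-v,\zeta\rangle\ge\langle x-v,z-v\rangle$, then
$$\|x-(v+\zeta)\|^2\le\|x-z\|^2+\|\zeta\|^2. \tag{1}$$
A random signed sum of many displacements has a constant chance of doing this for any given one of them. Its expected squared length is only the sum of their squared lengths.

### 5.2 Our Algorithm

**Algorithm 1.** The parameters are $k,\epsilon,\delta$, and $K\ge8$ is an absolute constant fixed in Section 6. On receiving $x_t$:

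1. Set $n_t=2^{\lceil\log_2t\rceil}$, $\ J_t=\log_2n_t+\lceil\log_2(8/\delta)\rceil$, and $B_t=K\,b^*(k,\max\{k,n_t\},\epsilon)$.
2. If $X_t$ has fewer than $B_t$ distinct points, set $F_t=f_t=0$, output all of these points, and skip steps 3–5.
3. Let $F_t$ be the least integer power of two such that $|Y|r^2\le B_tF_t$ whenever $Y\subseteq X_t$ is $r$-separated and $|Y|\ge B_t$. Set $f_t=F_t/J_t^6$.
4. If $(J_t,F_t)\ne(J_{t-1},F_{t-1})$, start a new base learner with parameters $(J_t,f_t)$ and empty history. Otherwise pass $x_t$ to the current one. Let $\mu_t$ be its distribution over sets of centers.
5. Using fresh randomness, independently draw $\hat S_t\sim\mu_t$ and a set $G_t$ of spare centers. Output $S_t=\hat S_t\cup G_t$.

**Scale approximation:** The number $F_t$ measures how hard the past is to cover. An *epoch* is a maximal interval of times on which $(J_t,F_t)$ is constant. While $J_t$ is constant, so is $B_t$, and $F_t$ can only increase. Hence each pair $(J,F)$ belongs to at most one epoch. Note that $J_t\ge4$, $2^{J_t}\ge8t/\delta$ and $B_t\ge Kk$.

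**Base learner:** This component uses at most $k$ centers and competes under the softened loss. It is supplied by Proposition 5 below.

**Spare centers:** Write $J=J_t$, and put $r_i=2^{-i}\sqrt{f_t}/(60J)$. For $0\le i<J$, let $Y_i$ be a maximal $r_i$-separated subset of $X_t$. Let $Y_J$ consist of all distinct points of $X_t$.

For $i\ge1$, each $z\in Y_i$ has a parent $\pi_i(z)\in Y_{i-1}$ within distance $r_{i-1}=2r_i$. Following parents leads to a *root* in $Y_0$. At each level $i\ge1$, split the points with a given root into groups of size $4^i$, allowing one smaller group. For each group $P$, at level $i$ and with root $v$, add the following to $G_t$:

- *A sample:* one uniformly random member of $P$.
- *Guesses:* for each of $8J$ independent draws of uniform signs $(\xi_z)_{z\in P}$, the two points $v\pm\zeta$, where
$$\zeta=J\sum_{z\in P}\xi_z\big(z-\pi_i(z)\big).$$

## 6 Analysis of Algorithm 1

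The proof has three steps. The first bounds the softened loss of the base learner. The comparator is charged a slightly larger softened loss, and this is what keeps the additive term small. The proof is in Appendix B.1.

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. For $J\ge4$ and $f>0$, there is a map $\mu$ from histories to distributions over sets of at most $k$ centers such that, for every sequence $z_1,\dots,z_n$ with $n\le2^J$ and every nonempty $S^*$ with $|S^*|\le k$,*
$$\sum_{t=1}^n\mathbb E_{S\sim\mu(z_1,\dots,z_{t-1})}\,\psi_f\big(d(z_t,S)^2\big)\le\sum_{t=1}^n\psi_{4f}\big(d(z_t,S^*)^2\big)+C_1kJ^4f .$$

The second step shows that the spare centers turn the true loss into the softened loss, at an extra cost of slightly less than $\ell^2$. The proof is in Appendix B.2.

**Proposition 6.** *Suppose $f_t>0$, and let $\lambda_t=\mathbb E\,\psi_{f_t}(d(x_{t+1},\hat S_t)^2)$. Then $|G_t|=O(B_tJ_t^{10})$. Moreover, there is a random variable $W_t$, determined by the randomness used at time $t$, such that $\mathbb E\,e^{(W_t-\lambda_t)/f_t}\le1$ and, with probability at least $1-8^{-J_t}$,*
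$$d(x_{t+1},S_t)^2\le\ell_{t+1}^2-\tfrac1{200}\min\{\ell_{t+1}^2,f_t\}+W_t .$$

The third step bounds from below the slack left by the first two. The threshold $b^*$ enters here. The proof is in Section 6.1.

**Proposition 7.** *Fix $n\ge2$ and a nonempty $S^*$ with $|S^*|\le k$. Put $h_t=d(x_t,S^*)$, $F=\max_{t<n}F_t$, and*
$$\Delta_t=\tfrac1{200}\min\{\ell_t^2,f_{t-1}\}+\big(h_t^2-\psi_{4f_{t-1}}(h_t^2)\big)+\epsilon h_t^2 .$$
*Then $\sum_{t=2}^n\Delta_t\ge KkF/50000$.*

*Proof of Theorem 1.* Take $K=50000(C_1+1)$.

**Approximation Factor:** Consider an epoch that starts at time $s$ and has parameters $J$ and $f>0$. The sequence is fixed, so the $W_t$ are independent. Hence the partial products of $e^{(W_t-\lambda_t)/f}$ over the epoch form a nonnegative supermartingale. By Ville's inequality, except with probability $8^{-J_s}$, every partial sum of $W_t-\lambda_t$ over the epoch is at most $f\ln8^J\le3Jf$.

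These failure probabilities, together with those of Proposition 6, sum to at most $2\sum_{t\ge1}(\delta/8t)^3<\delta$. Assume that no failure occurs.

Fix $n$, let $S^*$ be optimal for $X_n$, and use the notation of Proposition 7. An epoch with parameter $J$ has length at most $2^J$, so Proposition 5 applies to the part of it before time $n$. Its total additive cost is at most
$$C_1kJ^4f+3Jf\le(C_1+1)kJ^4f .$$
For a given $J$, the numbers $J^6f$ in different epochs are distinct powers of two, each at most $F$. The additive costs therefore sum to at most
$$(C_1+1)k\sum_{J\ge4}\frac{2F}{J^2}\le(C_1+1)kF .$$
When $f_{t-1}=0$, the loss at time $t$ is exactly $\ell_t^2$. Altogether,
$$\begin{aligned}\mathrm{Loss}(X_n)&\le\sum_{t=2}^n\Big(\ell_t^2-\tfrac1{200}\min\{\ell_t^2,f_{t-1}\}+\psi_{4f_{t-1}}(h_t^2)\Big)+(C_1+1)kF\\&\le\Lambda(X_n)+(1+\epsilon)\mathcal L_k(X_n)-\sum_{t=2}^n\Delta_t+(C_1+1)kF .\end{aligned}$$
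By Proposition 7 and the choice of $K$, the last two terms have a nonpositive sum.

**Center Complexity:** We have $|S_n|\le k+O(B_nJ_n^{10})$ and $J_n=O(\log\frac{2n}\delta)$. For $n\ge k$, we also have $B_n=O(b^*(k,n,\epsilon))$. ∎

### 6.1 Proof of Proposition 7: Paying for the Overhead

Every $\Delta_t$ is nonnegative, so assume $F>0$. Choose $\tau<n$ with $F_\tau=F$, and write $B=B_\tau$. By the minimality of $F_\tau$, there is a set $Y\subseteq X_\tau$ of size $m\ge B$ that is $r$-separated, where
$$mr^2=BF/2 .$$
In particular, $r^2\le F$ and $m\ge8k$.

The open balls of radius $r/2$ around the points of $Y$ are disjoint. Discard those that contain $x_1$ or a point of $S^*$. At least $m-k-1\ge m/2$ balls remain.

For each remaining ball, with center $x_s$, follow the indices $s,u(s),u(u(s)),\dots$ until the first one whose point is at distance at least $r/4$ from $x_s$. This happens no later than index 1. Every index $t$ visited before that one satisfies $2\le t\le\tau$ and $h_t\ge r/4$. Their steps $\ell_t$ sum to at least $r/4$, and hence so do the numbers $\min\{\ell_t,r\}$.

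Different balls give disjoint sets of indices. Let $U$ be their union and $\nu=|U|\le\tau$. Then
$$\sum_{t\in U}\min\{\ell_t,r\}\ge mr/8. \tag{2}$$

Take $t\in U$, and write $f=f_{t-1}\le F$. Since $h_t\ge r/4$,
$$h_t^2-\psi_{4f}(h_t^2)=\frac{h_t^4}{4f+h_t^2}\ge\frac{r^4}{1024f+16r^2}\ge\frac{r^4}{1040\max\{f,r^2\}} .$$
It follows that
$$1040\,\Delta_t\ge\max\big\{\min\{\ell_t,r\}^2,\ r^4/F,\ \epsilon r^2\big\}.$$
The first entry comes from the first term of $\Delta_t$ if $f\ge r^2$, and from the second term otherwise.

Let $\Sigma=1040\sum_t\Delta_t$. Summing over $U$, and applying Cauchy–Schwarz to (2), gives
$$\Sigma\ge\frac{m^2r^2}{64\nu},\qquad\Sigma\ge\frac{\nu r^4}F,\qquad\Sigma\ge\epsilon\nu r^2 .$$
Multiply the first inequality by the third. Separately, multiply the square of the first by the second. Using $mr^2=BF/2$ and $\nu\le\tau$, we obtain
$$\Sigma\ge\frac{\sqrt\epsilon\,BF}{16},\qquad\Sigma^3\ge\frac{B^4F^3}{2^{16}\,\tau}.$$
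By the definition of $B$, either $B=Kk/\sqrt\epsilon$ or $B\ge Kk^{3/4}\tau^{1/4}$. In both cases $\Sigma\ge KkF/41$. Since $41\cdot1040<50000$, the proposition follows. ∎

## Appendix A: Proofs of Theorems 2 and 3

In both proofs we construct a finitely supported random sequence, a constant $M>0$ and a random variable $Z\ge0$ such that
$$\mathrm{Loss}-(1+\epsilon)(\Lambda+\mathcal L_k)\ge M-Z\qquad\text{and}\qquad\mathbb EZ\le M/10. \tag{3}$$
Some fixed sequence then has $\mathbb EZ\le M/10$ over the algorithm's randomness alone. On that sequence the left side of (3) has positive expectation. By Markov's inequality, it is also positive with probability at least $0.9$.

### A.1 Proof of Theorem 2

Set
$$q=\Big\lceil\frac b{k-1}\Big\rceil,\qquad m=10^8q^2b,\qquad T=10^4qm,\qquad R=10^6q^2T .$$
Since $q\le3b/k$, the hypothesis on $b$ gives
$$\epsilon\le10^{-8}q^{-2}=b/m,\qquad m\le T+k\le2\cdot10^{12}q^4k\le n .$$
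Draw $I_1,\dots,I_{T+k-1}$ independently and uniformly from $\{1,\dots,m\}$. The sequence is
$$0,\quad e_{I_1},\ 2e_{I_2},\ \dots,\ Te_{I_T},\quad Re_{I_{T+1}},\ \dots,\ Re_{I_{T+k-1}} .$$
We call the last $k-1$ points *jumps*. Put $Q=\sum_{j\le T}j^2\le T^3$.

**The optimal cost.** Placing centers at the origin and at the jumps shows that $\mathcal L_k\le Q$.

**The algorithm's loss.** Each new index is independent of the current centers. Let $Z_0=\sum_{t\ge2}\big(\|x_t\|^2-d(x_t,S_{t-1})^2\big)_+$. By Lemma 4,
$$\mathrm{Loss}\ge Q+(k-1)R^2-Z_0,\qquad\mathbb EZ_0\le\frac bm\big(T^3+(k-1)R^2\big).$$

**The parameter $\Lambda$.** For $j\le T$, let $U_j=j-j'$, where $j'$ is the last index below $j$ with $I_{j'}=I_j$, or $j'=0$ if there is none. The point $je_{I_j}$ contributes at most $U_j^2$ to $\Lambda$. The variable $U_j$ is dominated by a geometric variable of mean $m$, so $\mathbb EU_j^2\le2m^2$.

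For the $i$th jump, let $H_i=T-j'$, where $j'$ is the last index at most $T$ with $I_{j'}=I_{T+i}$, or $j'=0$ if there is none. Then $0\le H_i\le T\le R$ and $\mathbb EH_i\le m$. The jump's contribution to $\Lambda$ is at most
$$\big(R-(T-H_i)\big)^2\le R^2-R(T-H_i)\le R^2 .$$

**Comparison.** These bounds and $\epsilon\le1$ give the first part of (3), with $M=(k-1)RT$ and
$$Z=Z_0+\epsilon\big(T^3+(k-1)R^2\big)+2\sum_{j\le T}U_j^2+R\sum_{i<k}H_i .$$
Finally, using $\epsilon\le b/m$ and $b\le(k-1)q$,
$$\frac{\mathbb EZ}M\le\frac{2bT^2}{m(k-1)R}+\frac{2bR}{mT}+\frac{4m^2}{(k-1)R}+\frac mT\le0.02+0.02+0.04+0.01<\frac1{10}.\qquad∎$$

### A.2 Proof of Theorem 3

Let $m=k+100b$ and $R=4000b/k$. The sequence is $0,e_1,\dots,e_m$, followed by $k-1$ jumps of norm $R$. Its length is $m+k\le102b\le n$. We have $\mathcal L_k\le m$, and the points before the jumps contribute $m$ to $\Lambda$.

We choose the $i$th jump so that it contributes at most $R^2-R+1$ to $\Lambda$ and costs the algorithm at least $R^2-2R\omega_i$, where $\omega_i\ge0$ and $\mathbb E\omega_i\le1/100$.

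**Case 1: the algorithm is deterministic.** Let $\Pi$ be the projection onto the orthogonal complement of the span of its current centers. Since $\sum_{j\le m}\|\Pi e_j\|^2\ge m-b$, some $j\le m$ has $\|\Pi e_j\|\ge1/2$. Jump to $x=R\,\Pi e_j/\|\Pi e_j\|$. Then $\|x-e_j\|^2\le R^2-R+1$. Every center is orthogonal to $x$, so we may take $\omega_i=0$.

**Case 2: the algorithm is conservative.** Jump to $Re_I$, where $I$ is uniform among the indices in $\{1,\dots,m\}$ not used by earlier jumps. There are at least $100b$ of these. The jump contributes at most $(R-1)^2$ to $\Lambda$.

Every past point has nonnegative coordinates that sum to at most 1 over the unused indices, and hence so does every center. Let $\omega_i$ be the largest $I$th coordinate of a center. Then $\mathbb E\omega_i\le b/(100b)$, and the loss is at least $R^2-2R\omega_i$.

In both cases,
$$\mathrm{Loss}-(1+\epsilon)(\Lambda+\mathcal L_k)\ge(k-1)(R-1-\epsilon R^2)-4m-2R\sum_{i<k}\omega_i .$$
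We have $1\le0.01R$, $\epsilon R\le0.04$ and $4m\le404b\le0.21(k-1)R$. So (3) holds with $M=0.7(k-1)R$ and $Z=2R\sum_i\omega_i$. ∎

## Appendix B: Remaining Proofs for Theorem 1

### B.1 Proof of Proposition 5: The Base Learner

Rescale so that $f=1/2$, and put $N=2^J$. We may assume $n=N$, because padding the sequence with a point of $S^*$ leaves the right side unchanged and cannot decrease the left side.

Represent sets of centers by elements of the compact space $\mathcal A=(\mathbb R^d\cup\{\infty\})^k$, ignoring centers at infinity. The function $\phi(S,z)=\psi_1(d(z,S)^2)\in[0,1]$ is continuous in $S$. Put $\phi^\pm=\phi\pm\phi^2/2$. Then
$$\psi_{1/2}\big(d(z,S)^2\big)=\frac\phi{1+\phi}\le\phi^-,\qquad\psi_2\big(d(z,S)^2\big)=\frac{2\phi}{2-\phi}\ge\phi^+ .$$
It therefore suffices to achieve regret $O(kJ^4)$ when the learner pays $\phi^-$ and the comparator pays $\phi^+$.

We first show that a small family of predictors approximates $\phi$ with small relative error. A *predictor* is a rule that computes a number $v_t$ from $z_1,\dots,z_t$.

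**Lemma 8.** *For $4/N\le\theta\le1$, there is a family $\mathcal V_\theta$ of predictors with $\ln|\mathcal V_\theta|=O(kJ^2/\theta^2)$ such that, for every $S\in\mathcal A$ and every $z_1,\dots,z_N$, some member satisfies*
$$|v_t-\phi(S,z_t)|\le\theta\big(\phi(S,z_t)+1/N\big)\quad\text{for all }t .$$

*Proof.* The upper and lower bounds required of $v_t$ are both nondecreasing in $\phi$, so they are preserved under taking minima. It is thus enough to treat a single center $c$ and then take minima of $k$ predictors. Put $\gamma=N^{-2}$ and $\rho=\theta/4\ge\gamma$.

A predictor maintains a point $w$ and a number $D$. It is specified by a list of instructions $(t,\alpha,D)$, where $t\le N$, and $\alpha\in[-N,N]$ and $D\in[0,N^2]$ are multiples of $\gamma$. It runs as follows.

- Before its first instruction, it outputs 1.
- The first instruction, at time $t$, sets $w=z_t$.
- A later instruction, at time $t$, replaces $w$ by $w+\alpha e$, where $e$ is the unit vector from $w$ towards $z_t$. If $z_t=w$, nothing moves.
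- Every instruction resets $D$. After executing any instruction for time $t$, the predictor outputs $\psi_1(\|z_t-w\|^2+D)$.

Given $c$ and the sequence, we choose the list as follows. The first instruction is at the first time with $\|z_t-c\|\le N$. Before that time the error is at most $\gamma\le\theta/N$. Afterwards we give an instruction whenever $z_t\ne w$ and $\alpha^*=\langle e,c-w\rangle$ satisfies
$$|\alpha^*|>\rho\|c-w\|+\gamma .$$
We take $\alpha$ to be the multiple of $\gamma$ nearest to $\alpha^*$. In every instruction, $D$ is the multiple of $\gamma$ nearest to the new value of $\|c-w\|^2$.

Each move changes $\|c-w\|^2$ by $(\alpha-\alpha^*)^2-(\alpha^*)^2\le-\rho^2\|c-w\|^2$. This squared distance starts at most $N^2$, and a move requires it to exceed $\gamma^2$. So the list has $O(J/\theta^2)$ instructions, each with $N^{O(1)}$ possible values. Let the family consist of all lists of at most this length.

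It remains to check accuracy from the first instruction onwards. When $v_t$ is output, whether or not a move has just occurred,
$$|\langle z_t-w,\,c-w\rangle|\le\big(\rho\|c-w\|+\gamma\big)\|z_t-w\| .$$
Put $y=\|z_t-c\|^2$ and $y_0=\|z_t-w\|^2+\|c-w\|^2$. Then
$$|y-y_0|\le\rho y_0+\gamma(1+y_0)\le2\rho y_0+\gamma .$$
Since $\rho\le1/4$, this gives $y_0\le2y+2\gamma$. Hence $\hat y=\|z_t-w\|^2+D$ satisfies $|y-\hat y|\le\theta y+3\gamma$. Finally,
$$|\psi_1(y)-\psi_1(\hat y)|\le\frac{|y-\hat y|}{1+y}\le\theta\psi_1(y)+3\gamma\le\theta\big(\psi_1(y)+1/N\big).\qquad∎$$

**Lemma 9.** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let each $a_t\in\mathbb R^d$ be a function of $\sigma_1,\dots,\sigma_{t-1}$. Then*
$$\mathbb E\max_{S\in\mathcal A}\sum_{t=1}^N\Big(\sigma_t\phi(S,a_t)-\tfrac12\phi(S,a_t)^2\Big)=O(kJ^4).$$

*Proof.* Let $\theta_j=2^{-j}$ and $\eta_j=1/(18J\theta_j^2)$. Fix the signs and $S$, and write $\phi_t=\phi(S,a_t)$. For $1\le j\le J-2$, choose $v^j\in\mathcal V_{\theta_j}$ as in Lemma 8. Put $v^0=0$, which meets the same error bound for $\theta_0=1$.

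Since $\theta_{J-2}=4/N$, we have $\sum_t|\phi_t-v^{J-2}_t|\le8$. The increments $g^j=v^j-v^{j-1}$ satisfy $|g^j_t|\le3\theta_j(\phi_t+1/N)$, so
$$\sum_j\frac{\eta_j}2\sum_t(g^j_t)^2\le\frac12\sum_t\phi_t^2+1 .$$
Also, $g^j$ belongs to a fixed family $\mathcal G_j$ of predictors with $\ln|\mathcal G_j|=O(kJ^2/\theta_j^2)$. Therefore
$$\sum_t\Big(\sigma_t\phi_t-\tfrac12\phi_t^2\Big)\le9+\sum_j\max_{g\in\mathcal G_j}\sum_t\Big(\sigma_tg_t-\frac{\eta_j}2g_t^2\Big).$$

For a fixed predictor $g$, the value $g_t$ depends only on the signs before time $t$. Since $\cosh x\le e^{x^2/2}$, it follows that $\mathbb E\exp\sum_t(\eta_j\sigma_tg_t-\eta_j^2g_t^2/2)\le1$. By Jensen's inequality, the $j$th maximum has expectation at most $\ln|\mathcal G_j|/\eta_j=O(kJ^3)$. Summing over $j$ completes the proof. ∎

*Proof of Proposition 5.* Define $V_N(z_1,\dots,z_N)=-\min_S\sum_t\phi^+(S,z_t)$ and, recursively,
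$$V_{t-1}(z_{<t})=\min_\mu\sup_z\Big[\mathbb E_{S\sim\mu}\phi^-(S,z)+V_t(z_{<t},z)\Big],$$
where $\mu$ ranges over the weakly compact set of probability measures on $\mathcal A$. Playing a minimizer at each step guarantees regret at most $V_0$.

We use the following case of Fan's minimax theorem [F53]. If a real function on a product of two convex sets is affine in each argument, and is continuous in the first argument, whose domain is compact Hausdorff, then its min–sup equals its sup–min. This gives
$$V_{t-1}(z_{<t})=\sup_p\min_S\mathbb E_{z\sim p}\big[\phi^-(S,z)+V_t(z_{<t},z)\big],$$
where $p$ ranges over finitely supported distributions on $\mathbb R^d$.

Choose $p_t$, depending on $z_{<t}$, within $1/N$ of each supremum, and draw $z_t\sim p_t$. Let $z_t'$ be a second, conditionally independent draw from $p_t$. Then
$$\begin{aligned}V_0-1&\le\mathbb E\Big[\sum_t\min_S\mathbb E_{z\sim p_t}\phi^-(S,z)-\min_S\sum_t\phi^+(S,z_t)\Big]\\&\le\mathbb E\max_S\sum_t\Big(\mathbb E_{z\sim p_t}\phi^-(S,z)-\phi^+(S,z_t)\Big)\\&\le\mathbb E\max_S\sum_t\big(\phi^-(S,z'_t)-\phi^+(S,z_t)\big),\end{aligned}$$
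where the last step is Jensen's inequality.

We may generate $(z'_t,z_t)$ by drawing $(a_t,a'_t)$ independently from $p_t$ and swapping the two entries if a fresh sign $\sigma_t$ equals $-1$. The last summand then equals
$$\Big(\sigma_t\phi(S,a_t)-\tfrac12\phi(S,a_t)^2\Big)+\Big(-\sigma_t\phi(S,a'_t)-\tfrac12\phi(S,a'_t)^2\Big).$$
Make the draws using auxiliary random variables that are independent of the signs, and condition on those variables. Then $a_t$ and $a'_t$ are functions of $\sigma_1,\dots,\sigma_{t-1}$. Two applications of Lemma 9 give $V_0=O(kJ^4)$. ∎

### B.2 Proof of Proposition 6: The Spare Centers

Rescale distances so that $f_t=1$. Write $J=J_t$, $B=B_t$, $G=G_t$, $x=x_{t+1}$ and $\ell=\ell_{t+1}$. Let $z^*$ be a point of $X_t$ nearest to $x$.

**Number of centers.** For $i<J$, step 3 of the algorithm gives
$$|Y_i|\le\max\{B,\ BJ^6/r_i^2\}=3600\,BJ^84^i .$$
The same bound holds for $i=J$, because $|Y_J|\le2^J$. Level $i$ has at most $|Y_0|+|Y_i|/4^i=O(BJ^8)$ groups. There are $J$ levels, and each group contributes $O(J)$ centers. Hence $|G|=O(BJ^{10})$.

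**Lemma 10 (Guesses).** *With probability at least $1-8^{-J}$, $\ d(x,G)^2\le\ell^2+1/200$.*

*Proof.* Follow parents from $z_J=z^*$ to its root $z_0=v$. The increments $g_i=z_i-z_{i-1}$ sum to $z^*-v$, so some $i$ satisfies
$$J\langle x-v,g_i\rangle\ge\langle x-v,z^*-v\rangle .$$
Consider one of the vectors $\zeta$ drawn for the level-$i$ group of $z_i$.

Condition on all signs except that of $z_i$. At least one value of the remaining sign gives $|\langle x-v,\zeta\rangle|\ge J|\langle x-v,g_i\rangle|$, so this inequality has probability at least $1/2$. Also,
$$\mathbb E\|\zeta\|^2\le J^2\,4^i(2r_i)^2=1/900,$$
so $\|\zeta\|^2\le1/225$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. In that case (1), applied to $\zeta$ or $-\zeta$, gives the claimed bound. All $8J$ draws fail with probability at most $(3/4)^{8J}\le8^{-J}$. ∎

**Lemma 11 (Samples).** *For $0<y\le1/64$, $\ \Pr\big[d(x,G)\le\ell+\sqrt y/4\big]\ge4y$.*

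*Proof.* Let $i$ be the largest index in $\{1,\dots,J\}$ with $4^{-i}\ge4y$. If $i=J$, then $z^*\in Y_i$. Otherwise $2^{-i}<4\sqrt y$, and $Y_i$ has a point within $r_i\le\sqrt y/4$ of $z^*$. In either case this point is sampled from its group with probability at least $4^{-i}\ge4y$. ∎

We now define $W=W_t$. Condition on $\hat S_t$, and let $y=d(x,\hat S_t)^2$.

**Case 1: $y>1/64$.** Set $W=1/100$. On the event of Lemma 10, the loss is at most $\ell^2-1/200+W$. Also $e^W\le1+1/65\le1+\psi_1(y)$.

**Case 2: $y\le1/64$ and $\ell^2\ge y/16$.** Set $W=y-2y^2$. The loss is at most $y=W+2y^2\le W+\ell^2/2$.

**Case 3: $y\le1/64$ and $\ell^2<y/16$.** Set $W=y/2$ on the event of Lemma 11, and $W=y$ otherwise. On that event $d(x,G)\le\sqrt y/2$, so the loss is always at most $W$.

In Cases 2 and 3 we have $0\le W\le y$ and $\mathbb E[W\mid\hat S_t]\le y-2y^2$. Since $e^W\le1+W+W^2$ on $[0,1]$,
$$\mathbb E[e^W\mid\hat S_t]\le1+y-y^2\le1+\psi_1(y).$$

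In all three cases, on the event of Lemma 10, the loss is at most $\ell^2-\frac1{200}\min\{\ell^2,1\}+W$. Averaging over $\hat S_t$ gives $\mathbb Ee^W\le1+\lambda_t\le e^{\lambda_t}$, which completes the proof of Proposition 6. ∎
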